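# The Size of the Adaptivity–Flexibility Trade-off in Ground Delay Programs with Independent Private Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— A Ground Delay Program issues scenario-dependent arrival slots, and then lets each airline rearrange its flights using delay costs that the planner never sees. Ramanujam and Balakrishnan observed that slots which adapt better to capacity updates are harder to rearrange. This paper bounds the cost of that trade-off from above and below. It assumes that costs are independent across flights, that the planner can draw one sample from their distribution, and that flights may be held until the program ends.**

Let ground delay cost at most $W$ per period, let airborne delay cost $\lambda$ times as much, and let $H$ be the horizon. On every scenario tree, a new first stage gives an airline with $n$ flights an expected cost at most $O(WH\min\{\sqrt{\omega n},\lambda^{1/3}n^{2/3}\})$ above its expected cost in the dynamic optimum with all costs known. Here $\omega$, the width of the airline's schedule, is at most its number of distinct flight durations. The second bound uses control of the landing order. No reports, payments or inter-airline trades are needed. For $\lambda\ge 8\omega$, no first stage improves on the order $\sqrt{\omega n}$ in the worst case. The static, hybrid and dynamic models with mean costs can all lose order $WHn$.

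## I. Introduction

When an airport expects more arrivals than it can land, a Ground Delay Program (GDP) holds some of them at their origins. The program has two steps. A planner first divides the uncertain capacity into slots. Under Collaborative Decision Making (CDM), each airline then reassigns its flights among its own slots, using costs that it keeps private.

The static model [1] fixes arrival times in advance. The dynamic model [2] lets each departure depend on the latest forecast, so a slot designed for a short flight may be announced too late for a long one. Ramanujam and Balakrishnan [3] showed that this can make the dynamic model worse after CDM. They regarded the conflict as inherent, and proposed a hybrid model that gives up some adaptivity in exchange for more swaps.

Their work raises a basic question. How much must a two-step program lose, compared with a planner who is fully dynamic and also knows every flight's cost? This paper gives three answers for independent costs.

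1. If only mean costs are known, every first stage can lose an amount proportional to the number of flights (Theorem 4).
2. If one sample of the costs is available, any full-information allocation rule can be imitated, airline by airline, with a smaller order of loss (Theorems 1 and 2). For linear costs with a fixed airborne-to-ground ratio, the loss per flight, relative to $WH$, vanishes as the airline grows. This holds uniformly over schedules and scenario trees. Theorem 3 gives a multiplicative guarantee.
3. When airborne delay is sufficiently expensive, the optimal worst-case loss has order exactly $WH\sqrt{\omega n}$ (Corollary 1).

Earlier studies measure the effect of private costs on GDP design computationally [3]–[5]. Theory for the dynamic model has addressed formulation strength [6] and limits on plan revisions [7], with an objective known to the planner. Market designs rely on payments or bids [8], [9]. To the author's knowledge, no earlier work gives a vanishing per-flight bound on the post-CDM loss against the full-information dynamic optimum.

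Several ideas come from other fields. Letting an agent distribute a fixed stock of outcomes over many decisions is the linking principle of Jackson and Sonnenschein [10]; see [11] for finite-sample bounds. Matching true types to sampled ones appears in [12]. Those results concern interchangeable copies of one decision. Here the flights have different cost distributions, compete for capacity, and generally cannot exchange slots. The chains used below resemble those of process flexibility [13], and their analysis follows the duality and chaining approach to random matchings [14], [15].

## II. Two-step ground-holding models

### A. Scenario trees and slots

The program covers periods $1,\dots,T$, and capacity is unlimited in period $H=T+1$. The forecast is an arbitrary finite scenario tree. Let $\mathcal F_t$ be the information available at time $t$, which includes the capacity at $t$ and is trivial for $t\le0$. Expectation over scenarios is written $\mathbb E_Q$.

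A *slot* is a pair $s=(A,L)$ of stopping times with $1\le A\le L\le H$. Its user reaches the airport at time $A$ and lands at time $L$. An *allocation* is a family of slots whose landings respect capacity in every period and scenario.

Flight $f$ has scheduled arrival time $a_f\in\{1,\dots,T\}$ and duration $d_f$. It *can fly* the slot $(A,L)$ if

$$A\ge a_f\ \text{ in every scenario},\qquad \{A=t\}\in\mathcal F_{t-d_f}\ \text{ for every }t. \tag{1}$$

The second condition is non-anticipativity. Ground holds are limited only by the horizon. Hence every flight can fly the *reserve slot* $(H,H)$, which uses no scarce capacity.

A *first stage* chooses an allocation, possibly at random, and divides its slots among the airlines without seeing their costs. Each airline then computes a cheapest assignment of its flights to distinct slots that it owns and they can fly. As in [3], this assignment is made once, and a flight keeps its slot in all scenarios.

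### B. Private delay costs

Under *proportional costs*, flight $f$ has a private rate $w_f\in[0,W]$ and pays

$$w_f\,\mathbb E_Q[(A-a_f)+\lambda(L-A)], \tag{2}$$

where $\lambda\ge1$ is public. This is the cost structure of the motivating example in [3].

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^k$. Under *$k$-parameter costs*, flight $f$ has a private type $\theta_f\in\mathbb B$ and pays

$$\Gamma\langle\theta_f,p(s)\rangle+\beta_f(\theta_f), \tag{3}$$

where $\Gamma>0$, the vectors $p(s)\in\mathbb B$, and the bounded functions $\beta_f$ are public. Separate private ground and airborne rates in $[0,W]$ fit (3) with $k=2$, $\Gamma=\sqrt2\,WH$ and $p(s)=(\mathbb E_QA,\mathbb E_Q[L-A])/H$. A private quadratic ground cost can be added with $k=3$.

Throughout, the private parameters are independent across flights and independent of the scenario. Their distributions may differ and may have atoms.

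A *full-information rule* $\Pi$ maps the private parameters to an allocation that gives each flight a slot it can fly. One such rule minimizes total cost, and its value is denoted OPT. This is the dynamic model solved with the true costs. The *loss* of a first stage is its expected total cost after CDM minus $\mathbb E\,\mathrm{OPT}$.

### C. Sampled-cost ground-holding model

Write $f\preceq g$ if $a_f\le a_g$ and $d_f\le d_g$. By (1), $f$ can then fly every slot that $g$ can fly. Airline $b$ has $n_b$ flights, and its *width* $\omega_b$ is the least number of $\preceq$-chains into which they can be partitioned. Flights of equal duration form a chain, so $\omega_b$ is at most the number of distinct durations.

A swap of two flights needs compatibility in both directions. A longer cycle of substitutions needs it in only one direction, provided that a reserve slot closes the cycle. This suggests the following first stage.

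1. Draw an independent copy of the private parameters.
2. Apply $\Pi$ to this sample, and give each airline the slots of its own flights.
3. Partition the flights of airline $b$ into $\omega_b$ chains, without reference to the sample. In each chain, replace the slots of the first $r$ flights by reserve slots.

Unless stated otherwise, a chain of $n$ flights uses $r=\min\{n,\lceil\rho_k(n)\rceil\}$, where

$$\rho_1(n)=\sqrt n,\qquad \rho_k(n)=n^{k/(k+2)}\log^{3/2}(2n)\quad(k\ge2).$$

Proportional costs use $k=1$. Each airline receives exactly one slot per flight, and it reports nothing.

Below, $\log$ has base 2. The letters $c,C$ denote positive absolute constants, and $C_k$ depends only on $k$.

### D. Benefits of the sampled-cost model

Let $\mathrm{CDM}_b$ be the expected cost of airline $b$ after its substitutions. Let $\mathrm{FULL}_b$ be its expected cost when $\Pi$ is applied to the true parameters. The following results hold for every scenario tree, schedule and rule $\Pi$, and for all airlines simultaneously. Proofs are in the appendix.

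*1) Imitating a full-information rule:*

**Theorem 1.** *Under $k$-parameter costs,*

$$\mathrm{CDM}_b-\mathrm{FULL}_b\le\begin{cases}C\,\Gamma\sqrt{\omega_bn_b},&k=1,\\[2pt] C_k\,\Gamma\,\omega_b^{2/(k+2)}n_b^{k/(k+2)}\log^{3/2}(2n_b),&k\ge2.\end{cases}$$

The bound does not depend on the number of scenarios. Since $\Pi$ is arbitrary, it may include equity constraints or be a heuristic. If $\Pi$ is optimal, the benchmark includes all gains from reallocating capacity between airlines.

*2) Schedules of any width:*

**Theorem 2.** *Assume proportional costs.*

*(a) The sampled-cost model satisfies $\mathrm{CDM}_b\le \mathrm{FULL}_b+CWH\sqrt{\omega_bn_b}$, for every $\lambda\ge1$.*

*(b) A variant that also postpones some sampled slots, and reorders landings within the airline, satisfies $\mathrm{CDM}_b\le \mathrm{FULL}_b+CWH\lambda^{1/3}n_b^{2/3}$, for every width.*

Here and in Theorem 3, any sampled slot that is costlier than a reserve slot is first replaced by one. The choice between (a) and (b) can be made separately for each airline. Part (b) applies even if no two flights have the same duration.

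*3) Programs with short delays:* If typical delays are much shorter than $H$, a relative guarantee is more informative.

**Theorem 3.** *Assume proportional costs with $w_f\in[W/\kappa,W]$, and let $0<\varepsilon\le1$. With a different choice of $r$,*

$$\mathrm{CDM}_b\le(1+\varepsilon)\,\mathrm{FULL}_b+CWH\,\omega_b\,\frac{\kappa}{\varepsilon}\log^2\!\Big(\frac{2\kappa}{\varepsilon}\Big)\log(2n_b).$$

For fixed $\varepsilon$ and $\kappa$, the additive term corresponds to holding logarithmically many flights per chain for the whole program.

## III. A worst-case study

The following instances show that the loss in Theorem 2(a) is necessary.

Fix $\omega\ge1$ and positive integers $N_b$, one per airline, whose sum $N$ is divisible by 4. Put $\tau=2\omega+1$ and $H=2\omega\tau$, and let $\lambda\ge8\omega$. There are $\omega$ arrival banks, with bank $i$ scheduled at $t_i=i\tau$. In bank $i$, airline $b$ has $N_b$ *short* flights of duration $2(\omega-i)+1$ and $N_b$ *long* flights of duration $2(\omega-i)+2$. Thus $n_b=2\omega N_b$ and $\omega_b=\omega$.

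Each bank may receive two capacity upgrades. Let all $G_i,B_i\in\{0,1\}$ be independent fair coins. The coin $G_i$ is revealed at the scheduled departure of the long flights of bank $i$, and $B_i$ is revealed one period later. Capacity at $t_i$ is

$$\tfrac54N\,G_i+2N\,B_i,$$

and it is zero in all other periods before $H$.

Consider two distributions of proportional costs with the same mean. Under *uniform costs*, every rate is 2. Under *mixed costs*, the rates are independently 1 or 3 with equal probability.

**Theorem 4.** *There is an absolute constant $N_0$ such that the following hold for $N\ge N_0$. The first stage may be randomized and may issue more slots than there are flights.*

*(a) Under mixed costs, every first stage loses at least $cH\sum_b\sqrt{\omega n_b}$, even if it knows the distribution.*

*(b) A first stage that acts identically under the two distributions loses at least $cH\sum_bn_b$ under one of them.*

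*(c) The static, hybrid and dynamic models, solved with the mean costs, each lose at least $cH\sum_bn_b$ under mixed costs.*

The theorem applies to a single airline, so the loss is not caused by a lack of inter-airline trading. It also shows that the factor $\omega_b/\varepsilon$ in Theorem 3 is necessary for small $\varepsilon$. Indeed, $\mathrm{OPT}\le6\omega NH$, and one can apply (a) to a single airline with $N$ a small constant times $\varepsilon^{-2}$.

Let $\mathcal L(n,\omega,\lambda)$ be the worst-case loss of the best first stage, in units of $WH$. The worst case ranges over single-airline instances with independent proportional costs of known distribution, ratio $\lambda$, at most $n$ flights, and width at most $\omega$.

**Corollary 1.** *For $\lambda\ge8$, $1\le\omega\le n$, and $n$ above an absolute constant,*

$$c\sqrt{n\min\{\omega,\lambda\}}\ \le\ \mathcal L(n,\omega,\lambda)\ \le\ C\min\{\sqrt{\omega n},\ \lambda^{1/3}n^{2/3}\}.$$

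*In this range, $\mathcal L=\Theta(\sqrt{\omega n})$ whenever $\lambda\ge8\omega$. Moreover, $\mathcal L/n\to0$ if and only if $\min\{\omega,\lambda\}/n\to0$.*

| First stage | Cost information used | Worst-case loss |
|---|---|---|
| Static, hybrid or dynamic | Means | $\Omega(n)$ |
| Any | Means | $\Omega(n)$ |
| Sampled-cost, with optimal $\Pi$ | One sample | $O(\sqrt{\omega n})$ |
| Any | Entire distribution | $\Omega(\sqrt{\omega n})$ |

TABLE I. Loss in units of $WH$, for one airline with independent proportional costs and $\lambda\ge8\omega$.

## IV. Conclusions

This paper showed that the severity of the trade-off in [3] depends on what the planner knows about the distribution of costs. With means alone, the loss can be proportional to the number of flights. With one sample of independent costs, the existing substitution step recovers the full-information dynamic optimum up to a lower-order term. For proportional costs, this holds whenever the schedule width or the airborne cost ratio is small compared with the airline's number of flights.

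The method needs one solution of the dynamic model with flight-specific costs, and it does not make that problem easier. The constants have not been optimized, and no claim is made about performance at a particular airport. The exact rate for fixed $\lambda$ and unrestricted width remains open, between $n^{1/2}$ and $n^{2/3}$. Correlated costs and tighter limits on ground holds are also not covered.

## Appendix: Proofs

Number the flights of one chain $1,\dots,n$ in increasing order, and give their sampled slots the same numbers. Slots $1,\dots,r$ are withdrawn, and the new reserve slots are numbered $n+1,\dots,n+r$. Flight $i$ can fly every remaining slot $j\ge i$.

For $p_1,\dots,p_{n+r}\in\mathbb B$, define

$$V(x)=\min_\sigma\sum_{i=1}^n\langle x_i,p_{\sigma(i)}\rangle,$$

where $\sigma$ ranges over bijections from $\{1,\dots,n\}$ to $\{r+1,\dots,n+r\}$ with $\sigma(i)\ge i$. The map $i\mapsto i+r$ is one such bijection, so the airline always has a feasible assignment.

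Let $\Phi$ be the set of sequences $\varphi_1\le\dots\le\varphi_n$ of concave, 1-Lipschitz functions on $\mathbb R^k$ with $\varphi_1(0)=0$.

**Lemma 1.** *Let $1\le r\le n$, $x_i\in\mathbb B$ and $|y_i|\le2$. There is $\varphi\in\Phi$ such that*

$$V(x)-\sum_{i=1}^n\langle y_i,p_i\rangle\le\sum_{i=1}^n[\varphi_i(x_i)-\varphi_i(y_i)]-r\varphi_n(0)+4r. \tag{4}$$

*If $k=1$ and all $p_j\ge0$, each $\varphi_i$ can be taken nondecreasing.*

*Proof:* Duality for the assignment problem gives numbers $u_{r+1},\dots,u_{n+r}$ with

$$V(x)=\sum_i\varphi_i(x_i)-\sum_ju_j,\qquad \varphi_i(z)=\min_{j\ge\max\{i,r+1\}}\big(\langle z,p_j\rangle+u_j\big).$$

Adding a constant to all $u_j$ preserves this identity, so assume $\varphi_1(0)=0$. Then $\varphi\in\Phi$, and the last assertion of the lemma is immediate.

For $r<j\le n$, the definition gives $-u_j\le\langle y_j,p_j\rangle-\varphi_j(y_j)$. For $j>n$, it gives $-u_j\le-\varphi_n(0)$. For $j\le r$, we have $\varphi_j=\varphi_1$, so $0\le\langle y_j,p_j\rangle-\varphi_j(y_j)+4$. Summing these inequalities proves (4). ∎

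For $R\ge1$, let $\Phi_R=\{\varphi\in\Phi:\varphi_n(0)\le R\}$. Regard its members as functions on $\{1,\dots,n\}\times\mathbb B$. They take values in $[-1,R+1]$.

A class *$t$-shatters* a set of points if each point has a level such that, for every subset, some member of the class is at most the level on that subset and at least the level plus $t$ on its complement. Let $v(t)$ be the largest size of a $t$-shattered set. The next proof adapts the smoothing idea behind entropy bounds for convex bodies [16].

**Lemma 2.** *For the class $\Phi_R$ and $0<t\le1$, $v(t)\le C_kR\,t^{-1-k/2}$.*

*Proof:* Let $(i_1,x_1),\dots,(i_m,x_m)$ be shattered, with $i_1\le\dots\le i_m$. Their levels $h_1,\dots,h_m$ lie in $[-1,R+1]$. Define

$$M_l(z)=\max_{q\le l}\big(h_q-\tfrac12|z-x_q|^2\big).$$

These functions increase with $l$, and on $3\mathbb B$ they take values in $[-9,R+1]$.

Fix $l\ge2$. Choose $\varphi$ with $\varphi_{i_l}(x_l)\le h_l$ and $\varphi_{i_q}(x_q)\ge h_q+t$ for all $q<l$. Let $g$ be a supergradient of $\varphi_{i_l}$ at $x_l$, so that $|g|\le1$. Since $\varphi_{i_q}\le\varphi_{i_l}$,

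$$h_q+t\le h_l+\langle g,x_q-x_l\rangle\qquad(q<l).$$

Also $\langle g,x_q-z\rangle-\frac12|z-x_q|^2\le\frac12|g|^2$. Therefore

$$M_{l-1}(z)\le h_l-t+\langle g,z-x_l\rangle+\tfrac12|g|^2.$$

Since $M_l(z)\ge h_l-\frac12|z-x_l|^2$, it follows that

$$M_l(z)-M_{l-1}(z)\ge t-\tfrac12|z-x_l+g|^2.$$

The right side is at least $t/2$ on a ball of radius $\sqrt t$ contained in $3\mathbb B$. Integrating $M_l-M_{l-1}\ge0$ over $3\mathbb B$ and summing over $l$ gives $(m-1)\,t^{1+k/2}/2\le3^k(R+10)$. ∎

**Lemma 3.** *Let $\theta_1,\dots,\theta_n\in\mathbb B$ be independent, and let $\theta'$ be an independent copy of $\theta$. Let $r=\min\{n,\lceil\rho_k(n)\rceil\}$. Even if the vectors $p_j\in\mathbb B$ depend on $\theta'$,*

$$\mathbb E\Big[V(\theta)-\sum_{i=1}^n\langle\theta'_i,p_i\rangle\Big]\le C_k\rho_k(n).$$

*Proof:* Write $\rho=\rho_k(n)\ge\sqrt n$. If $\rho\ge n$, the left side is at most $2n\le2\rho$. Assume therefore that $\rho<n$, so that $\rho\le r\le2\rho$.

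1) Two published results are used, in which $\mathcal N(t)$ denotes a covering number at radius $t$.

- For a class of functions bounded by 1, any probability measure $\mu$, and $0<t<1$, the $L_2(\mu)$ covering number satisfies $\log\mathcal N(t)\le C\,v(ct)\log(2/t)$ [17, Theorem 1]. One may take $c\le1$.
- For $K\subseteq[-2,2]^n$ with the norm $(\frac1n\sum z_i^2)^{1/2}$, independent uniform signs $\xi_i$, and $0\le\alpha\le1$, Dudley's inequality in its truncated form (see [18]) gives

$$\mathbb E\sup_{z\in K}\sum_i\xi_iz_i\le C\alpha n+C\sqrt n\int_\alpha^2\sqrt{\log\mathcal N(t)}\,dt.$$

2) Define

$$S_R=\sup_{\varphi\in\Phi_R}\sum_i[\varphi_i(\theta_i)-\varphi_i(\theta_i')]\ \ge0.$$

Exchanging $\theta_i$ and $\theta_i'$ preserves the joint law. Hence random signs may be inserted in the sum without changing $\mathbb ES_R$.

Condition on $\theta,\theta'$, and let $\mu$ be the empirical measure of the $2n$ points $(i,\theta_i),(i,\theta_i')$. A $t/2$-cover of $\Phi_R$ in $L_2(\mu)$ yields a $t$-cover of the vectors $(\varphi_i(\theta_i)-\varphi_i(\theta_i'))_i\in[-2,2]^n$. Applying step 1 to $\Phi_R/(R+1)$ and using Lemma 2 gives

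$$\mathbb ES_R\le C\alpha n+C_k\sqrt{nR}\int_\alpha^2t^{-1/2-k/4}\sqrt{\log(8R/t)}\,dt.$$

For $k=1$, take $\alpha=0$. For $k\ge2$, take $\alpha=n^{-2/(k+2)}$ and use $t^{-1/2-k/4}\le\alpha^{1/2-k/4}/t$. In both cases,

$$\mathbb ES_R\le C_k\,\rho\sqrt{R\log(2R)}. \tag{5}$$

3) Changing one pair $(\theta_i,\theta_i')$ changes $S_R$ by at most 4. The Efron–Stein inequality therefore gives $\operatorname{Var}S_R\le4n$. Since $(z-a)^+\le z^2/(4a)$ for $a>0$,

$$\mathbb E(S_{2^l}-r2^{l-1})^+\le(\mathbb ES_{2^l}-r2^{l-2})^++\frac{n}{r2^{l-2}}.$$

Sum over $l\ge1$. By (5) and $r\ge\rho$, the first terms vanish beyond an index depending only on $k$, and they total at most $C_k\rho$. The second terms total $4n/r\le4\rho$.

4) Apply Lemma 1 with $x=\theta$ and $y=\theta'$. Either $\varphi_n(0)\le1$, or $2^{l-1}<\varphi_n(0)\le2^l$ for some $l\ge1$. So the right side of (4) is at most

$$4r+S_1+\sum_{l\ge1}(S_{2^l}-r2^{l-1})^+.$$

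By steps 2 and 3, its expectation is at most $C_k\rho$. ∎

*Proof of Theorem 1:* The airline can use the assignment defining $V(\theta)$ in each chain. Its cost is then $\Gamma\sum_{\text{chains}}V(\theta)+\sum_f\beta_f(\theta_f)$. Because $\theta'$ and $\theta$ have the same law,

$$\mathrm{FULL}_b=\mathbb E\sum_f\big(\Gamma\langle\theta_f',p_f\rangle+\beta_f(\theta_f)\big),$$

where $p_f$ is the vector of the sampled slot of $f$. Apply Lemma 3 to each chain. By concavity, the chain sizes $m_j$ satisfy $\sum_jm_j^\gamma\le\omega_b^{1-\gamma}n_b^\gamma$ for $0<\gamma<1$. This gives both bounds. ∎

*Proof of Theorem 2:* **Part (a).** Cost (2) has the form (3) with

$$\theta_f=w_f/W,\qquad\Gamma=WH,\qquad p(s)=\mathbb E_Q[A+\lambda(L-A)]/H.$$

A slot with $p(s)>1$ is replaced by a reserve slot, which has $p=1$. This preserves feasibility and raises no cost. All slots now have $p\in[0,1]$, and Theorem 1 applies with $k=1$.

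**Part (b).** Write $n=n_b$. If $\lambda>n$, give the airline only reserve slots, at a cost of at most $WHn\le WH\lambda^{1/3}n^{2/3}$. Otherwise put $m=\lceil(n/\lambda)^{2/3}\rceil$.

1) Sort the airline's flights by scheduled arrival, and cut the list into consecutive blocks of size $m$, the last possibly smaller. Let $\hat a_f$ be the latest scheduled arrival in the block of $f$. Replace each sampled arrival time $A_f$ by $\hat A_f=\max\{A_f,\hat a_f\}$. This preserves (1).

At any time $t$, at most $m$ flights satisfy $A_f\le t<\hat A_f$. Indeed, such flights have $a_f\le t<\hat a_f$, which can occur in only one block.

2) Let $\ell_t$ be the airline's number of landings at time $t\le T$ in the sampled allocation. Give these $\ell_t$ positions to its waiting slots in decreasing order of sampled rate. Slots not landed by $T$ land at $H$. The new landing times are stopping times and use no additional capacity.

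3) Fix a scenario and a threshold $u\in[0,W]$. Among flights with sampled rate above $u$, let $X_t,Y_t,Z_t$ count those scheduled, arrived and landed by time $t$. Use hats for the modified slots. Then

$$Y_t-m\le\hat Y_t\le Y_t,\qquad Z_t\le\min\{Y_t,Z_{t-1}+\ell_t\},\qquad\hat Z_t=\min\{\hat Y_t,\hat Z_{t-1}+\ell_t\}.$$

By induction, $\hat Z_t\ge Z_t-m$. The airline's cost at the sampled rates is

$$\int_0^W\sum_{t=1}^T\big[X_t+(\lambda-1)Y_t-\lambda Z_t\big]\,du.$$

The modification therefore raises it by at most $WH\lambda m$.

4) Order each block by duration. A flight can now fly its own modified slot and that of every later flight in its block. This is the only property of chains used in part (a), and the blocks do not depend on the costs. Apply part (a) to the modified rule, with the at most $2n/m$ blocks as chains. The total excess cost is at most

$$WH\big(\lambda m+Cn/\sqrt m\big)\le CWH\lambda^{1/3}n^{2/3}.\qquad∎$$

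**Lemma 4.** *Let $w_1,\dots,w_n\in[0,1]$ be independent, let $w'$ be an independent copy, and let $0<\eta\le1$. There are a random variable $U\ge0$ with $\mathbb EU\le\eta$ and a positive integer $r\le C\eta^{-1}\log^2(2/\eta)\log(2n)$, both depending only on $n$ and $\eta$, with the following property. With probability at least $1-1/n$ over $w,w'$,*

$$\#\{i\in I:w_i\ge g_i\}\le\sum_{i\in I}\mathbb P_U(w_i'+U\ge g_i)+r \tag{6}$$

*for every final segment $I$ of $\{1,\dots,n\}$ and every nonincreasing $g:I\to[0,1]$.*

*Proof:* Let $m\ge0$ be the least integer with $(m+1)2^{1-m}\le\eta$. Then $m\ge1$ and $2^m<4m/\eta$, so $m\le C\log(2/\eta)$. For $0\le l\le m$, put $q_l=2^{l-m}$. Let $U$ take the values $2^{1-l}$, with $\mathbb P(U\ge2^{1-l})=q_l$. Then $\mathbb EU\le\sum_l2^{1-l}q_l\le\eta$.

1) Put $g_i^{(l)}=2^{-l}\lfloor2^lg_i\rfloor$ for $-1\le l\le m$, so that $g_i^{(-1)}=0$. For $l\ge0$, let $N_l$ count the indices $i\in I$ with $w_i\in[g_i^{(l-1)},g_i^{(l)})$. Define $N_l'$ in the same way from $w'$. The left side of (6) is at most $|I|-\sum_lN_l$.

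If $w_i'\ge g_i^{(m)}$, then $w_i'+U\ge g_i$ always. If $i$ is counted by $N_l'$, then $w_i'>g_i-2^{1-l}$, so $w_i'+U\ge g_i$ with probability at least $q_l$. The sum in (6) is thus at least $|I|-\sum_l(1-q_l)N_l'$. It suffices to show that

$$\sum_{l=0}^m\big[(1-q_l)N_l'-N_l\big]\le r.$$

2) Let $X,X'$ be independent Bernoulli variables with the same mean $\pi$. For $0<q\le1$ and $s=q/2$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives

$$\mathbb Ee^{s((1-q)X'-X)}\le\exp\big(\pi(-sq+2s^2)\big)=1.$$

Hence, for fixed $I$ and $g^{(l)}$, the probability that $(1-q_l)N_l'-N_l>z$ is at most $e^{-q_lz/2}$.

3) The pair $(I,g^{(l)})$ determines $g^{(l-1)}$. It is itself determined by the multiplicities of $2^l+1$ possible values, so there are at most $(n+1)^{2^l+1}$ such pairs. Set

$$z_l=\frac2{q_l}\ln\Big(n\,2^{l+1}(n+1)^{2^l+1}\Big)\le C2^m\log(2n).$$

By a union bound, with probability at least $1-1/n$, the inequality $(1-q_l)N_l'-N_l\le z_l$ holds for all $l$, $I$ and $g$. Take $r=\lceil\sum_lz_l\rceil$. ∎

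*Proof of Theorem 3:* Scale so that $W=1$, and put $\eta=\varepsilon/\kappa$. For a chain of $n$ flights, take $r$ from Lemma 4. If $r>n$, use $n$ reserve slots, at a cost of at most $rH$. Assume now that $r\le n$.

1) For $j\le n$, put $p_j=\mathbb E_Q[A_j-a_j+\lambda(L_j-A_j)]/H$. This lies in $[0,1]$, since no slot is costlier than a reserve slot. For $j>n$, put $a_j=H$ and $p_j=0$. Flight $i$ in slot $j\ge i$ pays

$$w_i(Hp_j+a_j-a_i)\le Hw_ip_j+a_j-a_i.$$

Over any assignment, the differences $a_j-a_i$ sum to $rH-\sum_{j\le r}a_j$. The chain's optimal cost is therefore at most $HV(w)+rH$.

2) Apply Lemma 1 with $x_i=w_i$ and $y_i=w_i'+\eta$. Each $\varphi_i$ is concave, nondecreasing, and nonnegative on $[0,\infty)$. Jensen's inequality gives $\varphi_i(w_i'+\eta)\ge\mathbb E_U\varphi_i(w_i'+U)$.

For $h\ge0$, the set $I=\{i:\varphi_i(1)\ge h\}$ is a final segment. On it, $g_i=\min\{z\ge0:\varphi_i(z)\ge h\}$ is nonincreasing and lies in $[0,1]$. On the event of Lemma 4, inequality (6) therefore gives

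$$\#\{i:\varphi_i(w_i)\ge h\}\le\sum_{i=1}^n\mathbb P_U\big(\varphi_i(w_i'+U)\ge h\big)+r.$$

Integrating over $0\le h\le\varphi_n(0)+1$ yields

$$\sum_i[\varphi_i(w_i)-\varphi_i(w_i'+\eta)]\le r(\varphi_n(0)+1).$$

3) Since $\eta\le\varepsilon w_i'$, inequality (4) now gives $V(w)\le(1+\varepsilon)\sum_iw_i'p_i+5r$. Outside the event of Lemma 4, $V(w)\le n$, which contributes at most 1 in expectation. The chain's expected cost is thus at most $1+\varepsilon$ times its expected cost under $\Pi$, plus $(6r+1)H$. Sum over the chains. ∎

*Proof of Theorem 4:* Put $\Delta_i=H-t_i\in[H/2,H]$, and note that $\lambda\tau\ge4H$.

1) **Cost of a slot.** For a slot with $A\ge t_i$ that belongs to an allocation, define

$$e=\mathbb P(A=t_i,B_i=1),\qquad x=\mathbb P(L=t_i,B_i=0),\qquad z=\mathbb P(A=t_i<L,B_i=0).$$

Then $e\le1/2$. Also $x\le1/4$, since a landing at $t_i$ with $B_i=0$ requires $G_i=1$. We claim that a flight of bank $i$ with rate $w$ that flies this slot pays at least

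$$w\Delta_i(1-e-x+3z). \tag{7}$$

Consider an event $\{A=t\}$ with $t>t_i$. If $t>t_\omega$, the flight lands at $H$ and pays at least $w\Delta_i$. Otherwise $t_{l-1}<t\le t_l$ for some $l>i$. The flight's duration exceeds all durations in bank $l$, so $\{A=t\}$ is independent of $(G_l,B_l)$. With conditional probability $1/4$, both coins are zero and the flight waits at least $\tau$ periods in the air. Its conditional expected cost is at least $w\lambda\tau/4\ge w\Delta_i$.

These events have total probability $1-e-x-z$. On the event defining $z$, the flight pays at least $w\lambda\tau\ge4w\Delta_i$. This proves (7).

2) **Pricing the capacity.** Let $\psi_f=(w_f+1)/2$ for a long flight, and $\psi_f=w_f/2-(w_f-2)^+/4$ for a short one. Define the *slack* of a flight in its slot as

$$w(1-e-x+3z)+2x-\psi_f.$$

For a long flight, $\{A=t_i\}$ is independent of $B_i$, so $e=x+z$. The slack therefore equals

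$$\begin{aligned}\text{long:}\quad&2(w-1)(\tfrac14-x)+2wz,\\ \text{short:}\quad&w(\tfrac12-e)+3wz+(2-w)^+x+(w-2)^+(\tfrac14-x).\end{aligned} \tag{8}$$

Both expressions are nonnegative for $w\ge1$.

By the capacity constraint, $\mathbb P(L=t_i,B_i=0)$ sums to at most $5N/16$ over all issued slots. Put $y_i=5N/16-\sum_fx_f\ge0$, where the sum covers the slots flown by bank $i$. By (7), the cost of that bank is at least

$$\Lambda_i+\Delta_i\Big(\sum_f\mathrm{slack}_f+2y_i\Big),\qquad\Lambda_i=\Delta_i\Big(\sum_f\psi_f-\frac{5N}8\Big). \tag{9}$$

3) **The full-information optimum.** Suppose that bank $i$ has a set $J$ of exactly $5N/4$ flights which contains every long flight with $w>1$, every short flight with $w>2$, and no short flight with $w<2$. Let flights arrive and land at $t_i$ as follows:

- long flights in $J$, when $G_i=1$;
- short flights in $J$, when $G_i=1$ or $B_i=1$;
- other short flights, when $B_i=1$.

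In all remaining cases, flights arrive at $H$. This is feasible, (7) holds with equality, and $y_i$ and all slacks vanish. The bank's cost is therefore $\Lambda_i$.

Under uniform costs $J$ exists, so $\mathrm{OPT}=\sum_i\Lambda_i$. Under mixed costs, $J$ exists if at most $5N/4$ flights of the bank have rate 3 and at least $N/4$ of its short flights have rate 3. By Hoeffding's inequality, this fails with probability at most $2e^{-N/16}$. In that case, reserve slots cost at most $6N\Delta_i\le\Lambda_i+7NH$. Hence

$$\mathbb E\,\mathrm{OPT}\le\sum_i\mathbb E\Lambda_i+\zeta,\qquad\zeta=14\,\omega NHe^{-N/16}. \tag{10}$$

4) **Slots that must be chosen in advance.** Call a slot *$i$-premium* if the short flights of bank $i$ can fly it, $x>3/16$, and $e>x+z$. No other flight can fly such a slot. Flights of later banks cannot arrive at $t_i$. For long flights of bank $i$ and flights of earlier banks, (1) forces $e=x+z$.

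Let $M_{ib}$ be the number of $i$-premium slots issued to airline $b$. Under mixed costs, let $h_{ib}$ be its number of short flights of rate 3 in bank $i$. This variable is binomial with parameters $(N_b,1/2)$ and is independent of $M_{ib}$.

A short flight of rate 3 in a non-premium slot has slack at least $1/16$. If $x\le3/16$, this follows from the last term of (8). If $e\le x+z$, its slack is at least $3(\frac14-z)+9z\ge\frac34$.

A premium slot flown by a flight of rate 1 gives slack at least $x>3/16$. An unused premium slot contributes more than $3/16$ to $y_i$. Comparing $M_{ib}$ with $h_{ib}$ for each airline therefore gives

$$\sum_f\mathrm{slack}_f+2y_i\ge\frac1{16}\sum_b|M_{ib}-h_{ib}|. \tag{11}$$

5) **Part (a).** Let $h'$ be an independent copy of $h_{ib}$. Then $2(h_{ib}-h')$ is distributed as a sum $S$ of $2N_b$ uniform signs. Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{2N_b/3}$. Thus

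$$\mathbb E|M_{ib}-h_{ib}|\ge\tfrac12\mathbb E|h_{ib}-h'|\ge\sqrt{N_b}/5.$$

By (9)–(11), the loss is at least $\omega H\sum_b\sqrt{N_b}/160-\zeta$. For $N\ge N_0$, this is at least $\omega H\sum_b\sqrt{N_b}/320$. Substituting $n_b=2\omega N_b$ proves (a).

6) **Part (b).** Put $M_i=\sum_bM_{ib}$. By (9)–(11), the loss under mixed costs is at least

$$\sum_i\frac{\Delta_i}{16}\Big(\frac N2-\mathbb EM_i\Big)-\zeta. \tag{12}$$

Long flights cannot use premium slots, so their values of $x$ sum to at most $(5N-3M_i)/16$. Under uniform costs, their total slack is then at least $\frac38(M_i-N/3)^+$, by (8). The loss under uniform costs is consequently at least

$$\sum_i\frac{\Delta_i}{16}\Big(\mathbb EM_i-\frac N3\Big).$$

The two losses sum to at least $\omega NH/192-\zeta$, which is at least $\omega NH/384$ for $N\ge N_0$. This proves (b).

7) **Part (c).** The dynamic model with mean costs has zero loss under uniform costs. Step 6 therefore bounds its loss under mixed costs from below. In the static and hybrid models, $\{A=t_i\}$ is decided by time $t_i-2\omega$, before $B_i$ is revealed. Hence $M_i=0$, and (12) applies. ∎

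*Proof of Corollary 1:* The upper bound is Theorem 2 with an optimal rule $\Pi$. For the lower bound, take $N_0$ divisible by 4 and $n\ge2N_0$. Apply Theorem 4(a) to one airline with

$$\omega'=\min\{\omega,\lfloor\lambda/8\rfloor,\lfloor n/(2N_0)\rfloor\}$$

banks and $N=4\lfloor n/(8\omega')\rfloor\ge N_0$. This instance has $W=3$ and between $n/2$ and $n$ flights. Since $\omega\le n$, we have $\omega'\ge c\min\{\omega,\lambda\}$, which gives the lower bound. The last two assertions follow from the two bounds. ∎
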